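\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{con}[thm]{Construction}
\newtheorem{nota}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\numberwithin{equation}{section}

\begin{document}

\title{Universal memoryless output nullification of controllable and observable analytic linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampled feedback of the form $u(t)=F_ky(t_k)$, $t_k\le t<t_{k+1}$, can nullify a system about which nothing is known in advance. Given only a time $T$ and the numbers of inputs and outputs, we construct one sequence of sampling times and gains that steers every state of every controllable and observable finite-dimensional linear system with analytic coefficients to the origin at time $T$. The system may be time-varying and of any order. The same feedback locally nullifies nonlinear systems that differ from such a system by terms of order greater than one. Measurements are assumed exact. The sampling times accumulate at $T$ and the gains are unbounded, and we show that neither can be avoided. On the infinite horizon we construct one sequence that stabilises every stabilisable and detectable time-invariant linear system, at every exponential rate allowed by its hidden modes. There the gains and the sampling rate must grow, but may grow arbitrarily slowly. The constants in all decay estimates depend on the system.
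\end{abstract}

\section{Introduction and main results}

A memoryless output feedback multiplies the latest measurement by a gain that was fixed beforehand. \citet{AW05} showed that such a feedback can bring a controllable and observable single-input single-output system exactly to rest, and \citet{Wei05} extended this to time-varying systems under a genericity condition. In both works the gains are computed from the exact coefficients of the system. We show that, once the sampling times may also be chosen, no information about the coefficients or the order is needed. A single feedback serves all controllable and observable analytic systems.

\medskip

We state two theorems on nullification in finite time, one on stabilisation, and one showing that the resources they use are necessary.

\medskip

Throughout, the numbers $m$ of inputs and $p$ of outputs are fixed, and the order $n$ is arbitrary. The systems have the form
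\begin{equation}\label{eq:system}
\begin{aligned}
\dot x(t)&=A(t)x(t)+B(t)u(t)\\
y(t)&=C(t)x(t)
\end{aligned}
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. The coefficients are real analytic on an open interval $\I$. Let $\Psi(t)$ be a fundamental matrix of $\dot x=A(t)x$. All norms are Euclidean norms or the operator norms they induce.

\begin{dfn}
The system \eqref{eq:system} is \emph{controllable} if no nonzero constant row $\ell$ satisfies $\ell\,\Psi(t)^{-1}B(t)\equiv0$. It is \emph{observable} if no nonzero constant column $v$ satisfies $C(t)\Psi(t)v\equiv0$.
\end{dfn}

These are the usual notions. For constant coefficients they are Kalman's rank conditions.

\begin{dfn}
Let $0<T\le\infty$. A \emph{schedule} on $[0,T)$ consists of times $0=t_0<t_1<\cdots$ tending to $T$ and of gains $F_k\in\R^{m\times p}$. It defines the feedback
\begin{equation}\label{eq:feedback}
u(t)=F_k\,y(t_k),\qquad t_k\le t<t_{k+1}.
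\end{equation}
For finite $T$, the schedule \emph{nullifies} a system if every closed-loop solution satisfies $x(t)\to0$ as $t\uparrow T$.
\end{dfn}

Our principal result is the following.

\begin{thm}\label{thm:main}
For every $0<T<\infty$ there is a schedule on $[0,T)$, depending only on $T$, $m$ and $p$, that nullifies every controllable and observable system \eqref{eq:system}, of any order, whose coefficients are analytic on a neighbourhood of $[0,T]$. For each such system there is a constant $L$ such that
\begin{equation}\label{eq:decay}
|x(t)|+|u(t)|\le L\,e^{-1/(T-t)}\,|x(0)|,\qquad 0\le t<T.
\end{equation}
A system that is not controllable, or not observable, is nullified by no schedule.
\end{thm}

Thus one schedule nullifies every analytic system that any schedule can nullify. Nothing is assumed about zeros, relative degree, signs of gains or the size of the coefficients, and there is no genericity condition.

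The closest earlier results are the sampled-data theorems of \citet{AW05} and \citet{Wei05}. They use finitely many equidistant samples, a feature that a universal feedback cannot retain (Theorem~\ref{thm:necessity}). They belong to the line of work on time-varying memoryless gains that includes \citet{AeW92}, the problem of \citet{Bro99}, and \citet{MA04}; in all of these the system is given. Convergence at a prescribed time by means of unbounded gains was studied by \citet{SWHK17} for systems in normal form, with state feedback. Recently, \citet{ZF26} obtained prescribed-time convergence for every controllable and observable time-invariant system by feeding back delayed outputs, with gains computed from the system matrices.

The second theorem concerns systems
\begin{equation}\label{eq:nonlinear}
\begin{aligned}
\dot x&=A(t)x+B(t)u+\varphi(t,x,u)\\
y&=C(t)x+\psi(t,x).
\end{aligned}
\end{equation}
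Here $\varphi$ and $\psi$ are continuous, and there are $L_0,\mu>0$ such that, for $t\in[0,T]$ and $(x,u)$ in a fixed neighbourhood of the origin,
\begin{equation}\label{eq:remainder}
|\varphi(t,x,u)|\le L_0(|x|+|u|)^{1+\mu},\qquad |\psi(t,x)|\le L_0|x|^{1+\mu}.
\end{equation}

\begin{thm}\label{thm:nonlinear}
The schedule of Theorem~\ref{thm:main} can be chosen to have the following further property. If $(A,B,C)$ is controllable, observable and analytic on a neighbourhood of $[0,T]$, and \eqref{eq:remainder} holds, then there are $\varepsilon,L>0$ such that every maximal solution of \eqref{eq:feedback} and \eqref{eq:nonlinear} with $|x(0)|\le\varepsilon$ is defined on $[0,T)$ and satisfies \eqref{eq:decay}.
\end{thm}

In particular, this covers every time-invariant $C^2$ system that has an equilibrium at the origin, with zero input and output, at which the linearisation is controllable and observable.

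\medskip

We turn to the infinite horizon, where every bounded interval contains only finitely many samples.

\begin{dfn}
For constant matrices $(A,B,C)$, let $\lambda_*$ be the largest real part of an uncontrollable or unobservable eigenvalue of $A$. If there is no such eigenvalue, put $\lambda_*=-\infty$.
\end{dfn}

The system is stabilisable and detectable exactly when $\lambda_*<0$. No schedule moves these hidden eigenvalues, so the threshold $\lambda_*$ in the next theorem is the best possible.

\begin{thm}\label{thm:stab}
\begin{enumerate}
\item There is a sequence $V_1,V_2,\dots$ of schedules of period one with the following property. For every time-invariant system \eqref{eq:system}, every $\lambda>\lambda_*$ and all sufficiently large $J$, the closed loop under $V_J$ satisfies
\begin{equation}\label{eq:rate}
|x(t)|+|u(t)|\le L\,e^{\lambda t}\,|x(0)|,\qquad t\ge0,
\end{equation}
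for some constant $L$.
\item Let $\omega\colon[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is one schedule on $[0,\infty)$, with
\[
|F_k|\le\omega(t_k)\quad\text{and}\quad t_{k+1}-t_k\ge1/\omega(t_k),
\]
under which every time-invariant system \eqref{eq:system} satisfies \eqref{eq:rate} for every $\lambda>\lambda_*$. The constant $L$ depends on the system and on $\lambda$.
\end{enumerate}
\end{thm}

Universal stabilisers are known in adaptive control. After \citet{Nus83} removed the need to know the sign of the gain, \citet{Mar85} showed that the order of a stabilising regulator is sufficient prior information, and switching controllers can dispense with that too \citep{MD89}. These controllers are nonlinear and dynamic, and they search for suitable parameters by monitoring the response. Linear periodic controllers with memory can stabilise finite families \citep{KPT85} and, by probing the system, compact families \citep{Mil06}. The feedback of Theorem~\ref{thm:stab}(2) is linear, keeps nothing but the current sample, and never adjusts itself. We know of no earlier universal stabiliser of this kind.

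The last theorem shows that unbounded gains and ever faster sampling are already forced by the first-order systems
\begin{equation}\label{eq:scalar}
\dot x=\alpha x+\beta u,\qquad y=x,\qquad \alpha>0,\quad 1\le\beta\le2.
\end{equation}

\begin{thm}\label{thm:necessity}
Let $m=p=1$.
\begin{enumerate}
\item For each $\alpha$, a schedule on a finite horizon with bounded gains nullifies \eqref{eq:scalar} for only finitely many $\beta$. This applies in particular if only finitely many gains are nonzero.
\item If a schedule on $[0,\infty)$ keeps every solution of every system \eqref{eq:scalar} bounded, then $\sup_k|F_k|=\infty$ and $k/t_k\to\infty$.
\end{enumerate}
\end{thm}

Two examples show the mechanism behind Theorem~\ref{thm:main}. For $\dot y=\beta u$ with unknown $\beta\ne0$, two short steps with opposite gains multiply $y$ by a factor $1-f^2\beta^2$. For small $f$, repeating the pair erases $y$, whatever the sign of $\beta$. For $\ddot y=\beta u$ the pair does almost nothing. Here, however, a very short pulse leaves $y$ almost unchanged, so the same value can be sampled again. A longer pulse of opposite area then restores $\dot y$ and leaves a displacement of $y$ proportional to $\beta y$. In this way the second system is made to behave like the first. The manoeuvre would violently excite the first system, but it does no harm there if $y$ has just been erased. So a fixed schedule can treat the two systems differently without finding out which one it is connected to.

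Section~\ref{sec:chain} attaches to each system a chain of projections that descends from the identity to zero. Section~\ref{sec:realise} shows that one finite sequence of gains realises these projections for a large class of systems at once. The four theorems are derived in Section~\ref{sec:proofs}.

\section{A chain of projections}\label{sec:chain}

In the coordinates $z=\Psi(t)^{-1}x$ the system \eqref{eq:system} has $A=0$, and its input and output matrices are still analytic. We call them $B$ and $C$ again. A \emph{plant} is a controllable and observable analytic system
\[
\dot z=B(t)u,\qquad y=C(t)z.
\]
The columns of $B$ are $b_1,\dots,b_m$, and the rows of $C$ are $c_1,\dots,c_p$.

A function on $\I$ is \emph{meromorphic} if it is a quotient of real analytic functions. A \emph{projection} is a meromorphic $n\times n$ matrix $P$ with $P^2=P$. Away from its poles, the rank of $P$ equals its trace and is therefore constant.

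We first describe the directions in which a held input moves the state, as seen through a projection.

\begin{nota}\label{not:list}
Fix, once and for all, an enumeration of the triples
\[
(a,\theta,j),\qquad a\in\{1,\dots,m\},\quad\theta\in\{\tfrac12,\tfrac13,\dots\},\quad j\in\{1,2,\dots\},
\]
in order of nondecreasing $j+1/\theta$. Then $(a,\theta,j')$ precedes $(a,\theta,j)$ whenever $j'<j$.

Let $P$ be a projection, let $t$ not be a pole of $P$, and let $\delta$ be small. Put $R(t,\delta)=I+P(t+\delta)-P(t)$ and
\begin{equation}\label{eq:w}
w^{a,\theta}(t,\delta)=R(t,\delta)^{-1}P(t+\delta)\int_t^{t+\theta\delta}b_a(s)\,ds=\sum_{j\ge1}w^{a,\theta}_j(t)\,\delta^j.
\end{equation}
If $(a,\theta,j)$ is the $l$th triple, we call $v_l=w_j^{a,\theta}$ the $l$th \emph{direction} of $P$.
\end{nota}

The entries of $v_l$ are polynomials in the entries of $P$, $B$ and their derivatives, so they are meromorphic.

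\begin{clm}\label{clm:range}
We have $Pv_l=v_l$ for all $l$, and
\begin{equation}\label{eq:same}
P(t+\delta)\,w^{a,\theta}(t,\delta)=P(t+\delta)\int_t^{t+\theta\delta}b_a(s)\,ds.
\end{equation}
\end{clm}

\begin{proof}
For small $\delta$ the matrix $R=R(t,\delta)$ is invertible, and $RP(t)=P(t+\delta)P(t)$. Hence $R$ maps the range of $P(t)$ injectively into the range of $P(t+\delta)$. The two ranges have the same dimension, so the map is onto. It follows that $w=w^{a,\theta}(t,\delta)$ lies in the range of $P(t)$, and so do its Taylor coefficients. Finally, $P(t+\delta)w=Rw$, which is \eqref{eq:same}.
\end{proof}

Controllability enters only through the next claim.

\begin{clm}\label{clm:pivot}
Let $\gamma$ be a meromorphic row with $\gamma P=\gamma$ and $\gamma\not\equiv0$. Then $\gamma v_l\not\equiv0$ for some $l$.
\end{clm}

\begin{proof}
Suppose not. Choose $t$ that is not a pole of $P$ or $\gamma$ and satisfies $\gamma(t)\neq0$. The functions $w^{a,\theta}(t,\cdot)$ are analytic on an interval around zero that does not depend on $a$ or $\theta$. By assumption, $\gamma(t)w^{a,\theta}(t,\delta)=0$ on this interval. Fix $\delta>0$ in it so small that
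\[
\ell=\gamma(t)R(t,\delta)^{-1}P(t+\delta)\ne0.
\]
This is possible because the row tends to $\gamma(t)$ as $\delta\to0$. The analytic function $s\mapsto\ell\int_t^sb_a$ vanishes at $t+\delta/2,\ t+\delta/3,\dots$, and hence identically. Thus $\ell b_a\equiv0$ for every $a$, which contradicts controllability.
\end{proof}

We now annihilate the outputs and their derivatives one at a time. The procedure is in the spirit of the structure algorithm of \citet{Sil69}, but uses only the directions \eqref{eq:w}.

\begin{con}\label{con:chain}
Let $P_1=I$. Given the projection $P_r$, write $r=\nu p+i$ with $\nu\ge0$ and $1\le i\le p$. Let $v_{r,1},v_{r,2},\dots$ be the directions of $P_r$, and put
\[
\gamma_r=\frac1{\nu!}\,c_i^{(\nu)}P_r.
\]
\begin{itemize}
\item If $\gamma_r\equiv0$, put $l_r=\infty$ and $P_{r+1}=P_r$.
\item Otherwise let $l_r$ be the least $l$ with $\gamma_rv_{r,l}\not\equiv0$, which exists by Claim~\ref{clm:pivot}. Call $g_r=\gamma_rv_{r,l_r}$ a \emph{pivot}, and put
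\[
P_{r+1}=P_r-g_r^{-1}\,v_{r,l_r}\gamma_r.
\]
\end{itemize}
\end{con}

\begin{prop}\label{prop:chain}
Every $P_r$ is a projection, and
\begin{gather}
P_rP_{r+1}=P_{r+1}P_r=P_{r+1},\qquad\gamma_rP_{r+1}=0,\label{eq:nested}\\
c_i^{(\nu)}P_r\equiv0\quad\text{whenever }\nu p+i<r.\label{eq:silent}
\end{gather}
There are exactly $n$ pivots, and $P_r\equiv0$ for all large $r$.
\end{prop}

\begin{proof}
If $\gamma_r\equiv0$, then \eqref{eq:nested} is clear. Otherwise, by Claim~\ref{clm:range}, the rank-one matrix $E=g_r^{-1}v_{r,l_r}\gamma_r$ satisfies $E^2=E=P_rE=EP_r$ and $\gamma_rE=\gamma_r$. Hence $P_{r+1}=P_r-E$ is a projection whose rank is smaller by one, and \eqref{eq:nested} holds.

For $r=\nu p+i$ we get $c_i^{(\nu)}P_{r+1}=\nu!\,\gamma_rP_{r+1}=0$. By \eqref{eq:nested} the same holds for all later projections, which proves \eqref{eq:silent}.

The rank can drop only finitely often, so $P_r$ is eventually equal to a fixed projection $P_\infty$. Let $t$ not be one of its poles, and let $v$ be a column of $P_\infty(t)$. By \eqref{eq:silent}, all derivatives of $s\mapsto C(s)v$ vanish at $t$. Analyticity and observability give $v=0$. So $P_\infty\equiv0$, and the rank has dropped $n$ times.
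\end{proof}

Two numbers measure how hard a plant is to nullify. They appear only in the analysis; the feedback does not know them.

\begin{dfn}
The \emph{depth} of a plant is the least $J$ such that $P_J\equiv0$ and every finite $l_r$ is smaller than $J$.

Let $\sigma\ge2$. A time $t$ is \emph{$\sigma$-regular} for a plant if $[t-1/\sigma,t+1/\sigma]\subset\I$ and the following functions extend holomorphically to the complex disc $|s-t|\le1/\sigma$, with norms at most $\sigma$ there: $B$, $C$, all the $P_r$, all the pivots $g_r$, and their reciprocals.
\end{dfn}

\begin{clm}\label{clm:regular}
\begin{enumerate}
\item If $t$ is $\sigma$-regular, then it is $\sigma'$-regular for all $\sigma'\ge\sigma$, and every real $s$ with $|s-t|\le1/(2\sigma)$ is $2\sigma$-regular.
\item For every plant and every $T\in\I$ there is $\kappa$ such that all $t<T$ sufficiently close to $T$ are $(T-t)^{-\kappa}$-regular.
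\end{enumerate}
\end{clm}

\begin{proof}
The first part follows from inclusions of discs. For the second, note that the definition involves only finitely many distinct meromorphic functions. For some $\kappa_0\ge1$ they are all holomorphic and bounded by $|s-T|^{-\kappa_0}$ in a punctured complex disc around $T$. Take $\kappa=\kappa_0+1$. For $t$ near $T$, the disc of radius $(T-t)^\kappa$ around $t$ lies in the punctured disc, at distance at least $(T-t)/2$ from $T$. On it the functions are bounded by $2^{\kappa_0}(T-t)^{-\kappa_0}\le(T-t)^{-\kappa}$.
\end{proof}

\section{Realising the chain by memoryless feedback}\label{sec:realise}

A \emph{step} is a pair $(d,F)$ of a duration $d>0$ and a gain $F$. Started at time $t$, it multiplies the state of a plant by
\begin{equation}\label{eq:step}
I+\Bigl(\int_t^{t+d}B(s)\,ds\Bigr)F\,C(t).
\end{equation}
A step with $F=0$ is a \emph{wait}; its matrix is $I$. A \emph{word} is a finite sequence of steps, executed one after another. Given a plant and a starting time, the \emph{matrix} of the word is the product of its step matrices, with later steps on the left. Its \emph{cost} is the largest norm of one of its gains or of a product of consecutive step matrices.

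The aim of this section is the following statement.

\begin{prop}\label{prop:key}
For every $J$ there is $N_J\geq1$ such that, for every $\sigma\ge2$, there is a word $W(J,\sigma)$ of duration at most $1/\sigma$ with the following property. For every plant of depth at most $J$ and every $\sigma$-regular starting time, the matrix of the word has norm at most $1/\sigma$, and its cost is at most $\sigma^{N_J}$.
\end{prop}

For the rest of the section $J$ is fixed and all plants have depth at most $J$. Exponents called $N$ may change from one occurrence to the next. They never depend on the plant, on the time or on $\sigma$. Since $\sigma\ge2$, constant factors can be absorbed into powers of $\sigma$.

\begin{dfn}
Consider a rule $X$ that assigns a meromorphic matrix function to each plant. It is \emph{tame} if there is $N$ such that, whenever $t$ is $\sigma$-regular for a plant, the assigned function is holomorphic and bounded by $\sigma^N$ on the disc $|s-t|\le\sigma^{-N}$.
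\end{dfn}

Sums and products of tame rules are tame. By Cauchy's estimates, so are their derivatives.

\begin{clm}\label{clm:tame}
Let $r,l\le J$, let $r=\nu p+i$, and let $(a,\theta,j)$ be the $l$th triple. Then $P_r$, $\gamma_r$ and $v_{r,l}$ are tame. Moreover, if $t$ is $\sigma$-regular and $0<\delta,\eta\le\sigma^{-7}$, then
\begin{align}
\Bigl|w^{a,\theta}(t,\delta)-\sum_{j'\le j}w_{j'}^{a,\theta}(t)\delta^{j'}\Bigr|&\le\sigma^N\delta^{j+1},\label{eq:taylor}\\
\bigl|\eta^{-\nu}c_i(t+\eta)P_r(t)-\gamma_r(t)\bigr|&\le\sigma^N\eta,\label{eq:read}
\end{align}
where $w^{a,\theta}$ is formed from $P_r$.
\end{clm}

\begin{proof}
The rules $P_r$ and $c_i$ are tame by the definition of regularity, and hence so is $\gamma_r$. On the disc $|s-t|\le1/(2\sigma)$ we have $|P_r'(s)|\le2\sigma^2$. So for complex $s$ and $\delta$ with $|s-t|,|\delta|\le\sigma^{-6}$ we have $|R(s,\delta)-I|\le1/2$. There $w^{a,\theta}(s,\delta)$ is holomorphic and bounded by $2\sigma^2|\delta|\le1$. Cauchy's estimates in $\delta$ give the tameness of $v_{r,l}$ and \eqref{eq:taylor}.

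Now expand $c_i(t+\eta)P_r(t)$ in powers of $\eta$. The terms of degree below $\nu$ vanish by \eqref{eq:silent}, and the coefficient of $\eta^\nu$ is $\gamma_r(t)$. The coefficient of $\eta^{\nu'}$ has norm at most $\sigma^{\nu'+2}$. Summing over $\nu'>\nu$ gives \eqref{eq:read}.
\end{proof}

Estimate \eqref{eq:read} says that once the state lies in the range of $P_r(t)$, a single slightly later sample measures $\gamma_rz$.

\begin{dfn}\label{def:realisable}
An \emph{operation} is a family $U(f)=X+fY$, $f\in\R$, where $X$ and $Y$ are tame rules with $n\times n$ values. We allow $Y=0$. The operation is \emph{realisable} if there is $N$ with the following property. For every $\sigma\ge2$ and $|f|\le\sigma$ there is a word of duration at most $1/\sigma$ such that, for every plant and every $\sigma$-regular starting time $t$,
\begin{itemize}
\item the matrix of the word is within $1/\sigma$ of $X(t)+fY(t)$;
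\item the cost of the word is at most $\sigma^N$.
\end{itemize}
\end{dfn}

The word depends only on $\sigma$ and $f$, whereas the matrix it approximates depends on the plant. The identity is realisable, by a wait.

We shall build new operations from old ones as if the old ones were exact and took no time. A \emph{program} over a set $\mathcal U$ of operations is a finite sequence of instructions. Each instruction is either a step or a call $U(f')$, with $U\in\mathcal U$ and a real parameter $f'$. In the \emph{nominal} execution of a program, a step advances the clock by its duration and acts by \eqref{eq:step}. A call leaves the clock unchanged and acts by the value of $U(f')$ at the current time.

\begin{lem}\label{lem:compile}
Let $\mathcal U$ be a finite set of realisable operations, and let $U$ be an operation. Suppose there is $N$ such that, for every $\sigma\ge2$ and $|f|\le\sigma$, there is a program over $\mathcal U$, depending only on $\sigma$ and $f$, with these properties.
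\begin{enumerate}
\item Its number of instructions, its gains and its parameters are bounded by $\sigma^N$. Its nominal duration is at most $1/(4\sigma)$.
\item For every plant and every $\sigma$-regular starting time, all products of consecutive nominal matrices have norm at most $\sigma^N$.
\item For every plant and every $\sigma$-regular starting time, the product of all the nominal matrices is within $1/(2\sigma)$ of the value of $U(f)$ at that time.
\end{enumerate}
Then $U$ is realisable.
\end{lem}

\begin{proof}
Put $M=\sigma^N$, and let $K\ge N+3$ be an exponent to be chosen. Replace each call by the word that Definition~\ref{def:realisable} provides when $\sigma$ is replaced by $\sigma^K$. This turns the program into a word that depends only on $\sigma$ and $f$. Call the part that comes from one instruction a block.

Fix a plant and a $\sigma$-regular starting time. Each block starts at most $\sigma^{N-K}\le1/(4\sigma)$ later than its nominal time, and the whole word lasts at most $1/(2\sigma)$. By Claim~\ref{clm:regular}, all nominal and actual starting times are $2\sigma$-regular, and hence $\sigma^K$-regular. So a block that comes from a call has a matrix within $\sigma^{-K}$ of the value of the called operation at the actual starting time.

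By tameness, the called operations are Lipschitz functions of time near their nominal times. The Lipschitz constants, and the reciprocals of the radii on which they hold, are bounded by a fixed power of $\sigma$. The same is true of the matrices \eqref{eq:step} of the steps in the program, as functions of their starting time. Consequently, for large $K$, the matrix of every block differs from its nominal matrix by at most $\epsilon=\sigma^{N'-K}$, where $N'$ does not depend on $K$.

Expand a product of consecutive blocks in these differences. A term that contains $h$ differences contains at most $h+1$ products of consecutive nominal matrices, so its norm is at most $M^{h+1}\epsilon^h$. There are at most $M$ blocks. The product therefore differs from its nominal value by at most
\[
M\bigl((1+M\epsilon)^M-1\bigr)\le2M^3\epsilon\le\frac1{2\sigma},
\]
provided $K\ge N'+3N+3$. Together with the third assumption, this gives the required accuracy.

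Finally, a product of consecutive steps either lies within one block, or consists of the end of a block, some complete blocks and the beginning of a block. Each of these factors is bounded by a fixed power of $\sigma$, and so is every gain. This gives the bound on the cost.
\end{proof}

We now pass from one projection in the chain to the next.

\begin{nota}
Fix $r=\nu p+i<J$, and abbreviate $P=P_r$, $P^+=P_{r+1}$, $\gamma=\gamma_r$ and $v_l=v_{r,l}$. For $l\le J$ define the operations
\[
Q_l=\begin{cases}P,&l\le l_r,\\P^+,&l>l_r,\end{cases}
\qquad\qquad U_l(f)=(I+fv_l\gamma)\,Q_l.
\]
\end{nota}

Which case applies depends on the plant. Since $\gamma P^+=0$,
\begin{equation}\label{eq:U}
U_l(f)=P+fv_l\gamma\quad\text{if }l\le l_r,\qquad U_l(f)=P^+\quad\text{if }l>l_r.
\end{equation}
Thus $U_l$ tries the $l$th direction on the plants for which all earlier directions have failed. On the other plants it only repeats the projection.

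\begin{lem}\label{lem:direction}
Let $l<J$. If $P$, $Q_l$ and $U_1,\dots,U_{l-1}$ are realisable, then so is $U_l$.
\end{lem}

\begin{proof}
Let $(a,\theta,j)$ be the $l$th triple, and drop the superscripts of $w^{a,\theta}$. For $1\le j'<j$, let $l(j')<l$ be the position of $(a,\theta,j')$ in the enumeration, so that $v_{l(j')}=w_{j'}$. Let $E_{ai}$ be the $m\times p$ matrix whose only nonzero entry is a $1$ in position $(a,i)$.

Given $\sigma\ge2$ and $|f|\le\sigma$, take $0<\delta\le\sigma^{-7}$, to be fixed below, and put $\eta=\delta^{2j+1}$. Consider the following program.
\begin{enumerate}
\item Call $Q_l$.
\item For $j'=1,\dots,j-1$, call $U_{l(j')}(-f\delta^{j'-j})$.
\item Wait for a time $\eta$.
\item Make a step of duration $\theta\delta$ with gain $f\delta^{-j}\eta^{-\nu}E_{ai}$.
\item Wait for a time $(1-\theta)\delta$.
\item Call $P$.
\end{enumerate}
Fix a plant and a $\sigma$-regular starting time $t$. Functions written without an argument are evaluated at $t$. We write $O(\epsilon)$ for a matrix of norm at most $\sigma^N\epsilon$, where $N$ is also independent of $\delta$.

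Let $Y$ be the nominal matrix of items 1 and 2. If $l\le l_r$, then $\gamma w_{j'}=0$ for all $j'<j$, by the minimality of $l_r$. So the calls in item 2 simply add up, and
\begin{equation}\label{eq:Y1}
Y=P-f\delta^{-j}\sum_{j'<j}\delta^{j'}w_{j'}\gamma,\qquad\gamma Y=\gamma.
\end{equation}
If $l>l_r$, then item 1 gives $P^+$. By \eqref{eq:nested}, $U_{l'}(f')P^+=P^+$ for all $l'$ and $f'$, so
\begin{equation}\label{eq:Y2}
Y=P^+,\qquad\gamma Y=0.
\end{equation}
In both cases $PY=Y$ and $Y=O(\delta^{-j})$.

The nominal matrix of items 3 to 6 is
\[
G=P(t+\eta+\delta)\Bigl[I+f\delta^{-j}\Bigl(\int_{t+\eta}^{t+\eta+\theta\delta}b_a\Bigr)\eta^{-\nu}c_i(t+\eta)\Bigr].
\]
Multiply on the right by $P(t)$ and use \eqref{eq:read}. Removing the shift $\eta$ from the first factor and from the integral changes each of them by $O(\eta)$. With \eqref{eq:same} we obtain
\[
GP=P(t+\delta)\bigl[P+f\delta^{-j}w(t,\delta)\gamma\bigr]+O(\delta^{-j}\eta).
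\]
By the choice of $\eta$, the nominal matrix of the whole program is
\[
GY=GPY=P(t+\delta)\bigl[Y+f\delta^{-j}w(t,\delta)\,\gamma Y\bigr]+O(\delta).
\]
In case \eqref{eq:Y1} the bracket equals $P+fw_j\gamma+O(\delta)$, by \eqref{eq:taylor}. In case \eqref{eq:Y2} it equals $P^+$. By \eqref{eq:U}, it is $U_l(f)+O(\delta)$ in both cases. Since $P(t+\delta)=P+O(\delta)$ and $PU_l(f)=U_l(f)$, we conclude that
\[
|GY-U_l(f)|\le\sigma^N\delta.
\]

Now fix $\delta=\sigma^{-N-7}$. Then the third assumption of Lemma~\ref{lem:compile} holds, and the nominal duration $\eta+\delta$ is less than $1/(4\sigma)$. The program has $j+4$ instructions. All its gains, parameters and nominal matrices are bounded by a fixed power of $\sigma$, so the other assumptions hold too.
\end{proof}

The sign and size of a pivot are unknown. The next lemma deals with this by alternating two opposite gains, so that only the square of the pivot matters. Using oscillation to square an unknown control coefficient is a known idea; see, for example, \citet{SK13}.

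\begin{lem}\label{lem:erase}
Let $l<J$. If $U_l$ is realisable, then so is $Q_{l+1}$.
\end{lem}

\begin{proof}
Take the program that repeats the pair of calls $U_l(1/\sigma)$, $U_l(-1/\sigma)$ a total of $h=\lceil\sigma^6\rceil$ times. Its nominal duration is zero. Fix a plant and a $\sigma$-regular time.

If $l<l_r$, then $\gamma v_l=0$ and $U_l(f)U_l(f')=U_l(f+f')$. Every product of consecutive calls is $P$ or $U_l(\pm1/\sigma)$, and the full product is $P=Q_{l+1}$.

If $l>l_r$, then every such product is $P^+=Q_{l+1}$.

If $l=l_r$, let $g$ be the value of the pivot, so that $1/\sigma\le|g|\le\sigma$. With $E=P-P^+$ we have
\[
U_l(f)=P^++(1+fg)E,\qquad E^2=E,\qquad EP^+=P^+E=0.
\]
Since $0\le1-g^2/\sigma^2\le1-\sigma^{-4}$, every product of consecutive calls has the form $P^++sE$ with $|s|\le2$. The full product differs from $P^+=Q_{l+1}$ by at most
\[
(1-\sigma^{-4})^h\,|E|\le2\sigma e^{-\sigma^2}\le\frac1{2\sigma}.
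\]

In all three cases the assumptions of Lemma~\ref{lem:compile} are met.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The operation $P_1=I$ is realisable. Suppose that $P_r$ is realisable, with $r<J$. Then so is $Q_1=P_r$. Applying Lemmas~\ref{lem:direction} and~\ref{lem:erase} alternately, we find that
\[
U_1,\ Q_2,\ U_2,\ \dots,\ U_{J-1},\ Q_J
\]
are realisable. For a plant of depth at most $J$, either $l_r<J$, or $l_r=\infty$ and $P_{r+1}=P_r$. In both cases $Q_J=P_{r+1}$.

By induction, $P_J$ is realisable. But $P_J\equiv0$ for every plant of depth at most $J$, and the realisability of zero is the assertion of the proposition.
\end{proof}

\section{Universal nullification and stabilisation}\label{sec:proofs}

It remains to concatenate the words $W(J,\sigma)$ while $J$ and $\sigma$ grow. A given plant may be badly excited by the first words, but all later words contract it. We let the cost grow more slowly than the contraction accumulates. This balance is familiar from finite-time stabilisation of the heat equation \citep{CN17,Xia20}.

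\begin{con}\label{con:schedule}
For $q\ge1$ let $s_q=T(1-1/q)$, and call $[s_q,s_{q+1})$ the $q$th \emph{stage}. Its length is $T/(q(q+1))$. Let $J_q$ be the largest integer $J$ with
\[
3\le J\le q\quad\text{and}\quad JN_J\log q\le\sqrt q.
\]
Every fixed $J\ge3$ qualifies when $q$ is large, so $J_q\to\infty$. Choose $q_0$ such that, for all $q\ge q_0$, the number $J_q$ is defined and $q^{-3}<T/(q(q+1))$.

For $q<q_0$, the $q$th stage is a single wait. For $q\ge q_0$, it consists of the word $W(J_q,q^{J_q})$ followed by a wait until $s_{q+1}$.
\end{con}

This is a schedule on $[0,T)$, and it depends only on $T$, $m$ and $p$. We estimate its effect on one stage. The estimate allows disturbances, so that it also applies to \eqref{eq:nonlinear}.

\begin{clm}\label{clm:stage}
For every plant with $[0,T]\subset\I$ there are $q_1$ and $L_1\ge1$ such that the following holds for $q\ge q_1$. The gains of the $q$th stage are bounded by $e^{\sqrt q}$. Suppose that on $[s_q,s]$, where $s\le s_{q+1}$,
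\[
\dot z=B(t)u+d(t),\qquad u(t)=F_k\bigl(C(t_k)z(t_k)+e_k\bigr)\quad(t_k\le t<t_{k+1}),
\]
with $|d(t)|,|e_k|\le\rho$. Then
\begin{equation}\label{eq:inside}
|z(s)|\le L_1e^{3\sqrt q}\bigl(|z(s_q)|+\rho\bigr).
\end{equation}
If $s=s_{q+1}$, then also
\begin{equation}\label{eq:across}
|z(s_{q+1})|\le q^{-3}|z(s_q)|+L_1e^{3\sqrt q}\rho.
\end{equation}
\end{clm}

\begin{proof}
For large $q$, the depth of the plant is at most $J_q$. By Claim~\ref{clm:regular}, the time $s_q$ is $(q/T)^\kappa$-regular for large $q$, and hence $q^{J_q}$-regular. So Proposition~\ref{prop:key} applies. The matrix of the stage has norm at most $q^{-3}$, and its cost is at most $q^{J_qN_{J_q}}\le e^{\sqrt q}$.

The matrices $B$ and $C$ are bounded on $[0,T]$. During the $k$th step, the disturbances add to the state a vector of norm at most a constant times $(t_{k+1}-t_k)e^{\sqrt q}\rho$. Later steps of the stage multiply this vector by a matrix of norm at most $e^{\sqrt q}$. Summing over the steps gives \eqref{eq:across}. It also shows that, at sampling times, $|z|$ is at most a constant times $e^{2\sqrt q}(|z(s_q)|+\rho)$. Passing to a time between samples costs one more factor of order $e^{\sqrt q}$, which gives \eqref{eq:inside}.
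\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Construction~\ref{con:schedule}. Since $\Psi$ and $\Psi^{-1}$ are bounded on $[0,T]$, we may work with $z$. Only finitely many steps precede $s_{q_1}$, so $|z|+|u|$ is bounded there by a constant times $|z(0)|$. For $q\ge q_1$, apply Claim~\ref{clm:stage} with $\rho=0$. On the $q$th stage we get
\[
|z(t)|+|u(t)|\le L\,e^{4\sqrt q}\,\bigl((q-1)!\bigr)^{-3}\,|z(0)|,
\]
with $L$ independent of $q$. On the same stage, $1/(T-t)\le(q+1)/T$. This proves \eqref{eq:decay}.

For the converse, suppose that $\ell B\equiv0$ for some $\ell\ne0$. Then $\ell z$ is constant under any feedback. If instead $Cv\equiv0$ for some $v\ne0$, then $z\equiv v$ is a closed-loop solution for every schedule. In neither case is the system nullified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
We use the same schedule. The bounds \eqref{eq:remainder} keep their form in the coordinates $z$, and we regard the nonlinear terms as the disturbances of Claim~\ref{clm:stage}.

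Let $q$ be large, and let $\zeta>0$ satisfy $|z(s_q)|\le\zeta\le e^{-q}$. As long as $|z|\le3L_1e^{3\sqrt q}\zeta$ in the $q$th stage, we have $|z|+|u|\le e^{5\sqrt q}\zeta$. This is small, so \eqref{eq:remainder} applies. The disturbances are then bounded by a constant multiple $\rho$ of $(e^{5\sqrt q}\zeta)^{1+\mu}$. Since $\zeta^\mu\le e^{-\mu q}$,
\[
L_1e^{3\sqrt q}\rho\le q^{-3}\zeta.
\]
All of this holds for $q\ge q_2$, where $q_2\ge2$ depends on the system but not on $\zeta$.

Now \eqref{eq:inside} improves the assumed bound to $|z|\le2L_1e^{3\sqrt q}\zeta$. By continuity, the solution exists and obeys this bound throughout the stage. By \eqref{eq:across},
\[
|z(s_{q+1})|\le2q^{-3}\zeta\le e^{-q-1},
\]
so the argument can be repeated with $2q^{-3}\zeta$ in place of $\zeta$.

Finitely many steps precede $s_{q_2}$. If $|z(0)|$ is small, Gronwall's inequality bounds $|z|+|u|$ on these steps by a constant times $|z(0)|$, and the induction can start. As in the preceding proof, the product of the factors $2q^{-3}$ gives \eqref{eq:decay}.
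\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $V_1$ be a wait of duration one. For $J\ge2$, let $V_J$ be the word $W(J,J)$ followed by a wait that brings its duration to one. We use the same name for the periodic repetition of this word.

Fix constant matrices $(A,B,C)$. In the original coordinates, the closed-loop transition matrix $M_J$ of $V_J$ does not depend on the starting time. Let $X_2$ be the controllable subspace, and let $X_1$ be its intersection with the unobservable subspace. Every step preserves $X_1$ and $X_2$. On $X_1$ and on $\R^n/X_2$ it acts as the uncontrolled flow. On $X_2/X_1$ it acts as the same step applied to a minimal realisation $(A_2,B_2,C_2)$. Hence, in a basis that does not depend on $J$,
\[
M_J=\begin{pmatrix}e^{A_1}&*&*\\0&D_J&*\\0&0&e^{A_3}\end{pmatrix},
\]
where some blocks may be absent. The eigenvalues of $A_1$ and $A_3$ have real parts at most $\lambda_*$.

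The minimal realisation defines a plant. By Claim~\ref{clm:regular}, this plant has a time $t^*$ that is $J$-regular for all large $J$. Proposition~\ref{prop:key}, applied at $t^*$, gives
\[
\bigl|e^{-A_2(t^*+1)}D_J\,e^{A_2t^*}\bigr|\le1/J
\]
for large $J$. Thus $D_J\to0$. If $\lambda>\lambda_*$, the spectral radius of $M_J$ is less than $e^\lambda$ for large $J$. This proves the first part.

For the second part, let $\Gamma_J\ge1$ bound the number of steps, the gains and the reciprocal durations in $V_J$, with $\Gamma_1=1$. On $[q,q+1)$, $q=0,1,\dots$, use the word $V_{J(q)}$, where $J(q)$ is the largest $J\le q+1$ with
\[
\Gamma_J\le\min\{\omega(q),1+\sqrt q\}.
\]
This schedule obeys the stated bounds, and $J(q)\to\infty$.

For a fixed system, each step in $[q,q+1)$ has norm at most a constant times $1+\sqrt q$, and there are at most $1+\sqrt q$ steps. Hence $|M_{J(q)}|\le e^{o(q)}$, and $|x(t)|+|u(t)|\le e^{o(q)}|x(q)|$ on that interval. It remains to bound $x(q)$.

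Let $\lambda'>\lambda_*$. In each of the three diagonal positions, a product of $h$ consecutive diagonal blocks has norm at most a constant times $e^{\lambda'h}$. In the middle position this holds because $D_{J(q)}\to0$. Therefore a component of $x(q)$ that is forced by terms of size $e^{\lambda'q+o(q)}|x(0)|$ is itself bounded by $e^{\lambda'q+o(q)}|x(0)|$. Apply this to the third, the second and the first component in turn, using the bound $e^{o(q)}$ on the off-diagonal blocks. Taking $\lambda'<\lambda$ gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Put $d_k=t_{k+1}-t_k$. For the system \eqref{eq:scalar} with $x(0)=1$,
\begin{equation}\label{eq:product}
x(t_k)=e^{\alpha t_k}\prod_{j<k}(1+\phi_j\beta),\qquad\phi_j=F_j\,\frac{1-e^{-\alpha d_j}}{\alpha}.
\end{equation}
On a finite horizon with bounded gains, $\sum|\phi_j|\le\sum|F_j|d_j<\infty$. The product then converges to an entire function of $\beta$ that equals one at $\beta=0$. Such a function has finitely many zeros in $[1,2]$, which proves the first part.

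For the second part, suppose first that $|F_k|\le\Gamma$ for all $k$. Take $\beta=1$ and $\alpha>2\Gamma$. The $k$th step multiplies the state by at least $(1+e^{\alpha d_k})/2\ge e^{\alpha d_k/2}$, so the solution is unbounded. Hence the gains are unbounded.

Next, write $\log^-s=\max\{0,-\log s\}$. For every real $\phi$,
\[
\int_1^2\log^-|1+\phi\beta|\,d\beta\le4.
\]
Indeed, $|1+\phi\beta|\ge1/2$ if $|\phi|\le1/4$, and $|1+\phi\beta|\ge|\beta+1/\phi|/4$ otherwise.

Fix $\alpha$. Since $\sup_k|x(t_k)|$ is finite for every $\beta$, it is bounded by some $L\ge1$ on a measurable set of $\beta\in[1,2]$ of measure at least $1/2$. Take logarithms of absolute values in \eqref{eq:product} and integrate over this set. This gives $\alpha t_k/2-4k\le\log L$. Hence $\liminf k/t_k\ge\alpha/8$, and $\alpha$ is arbitrary.
\end{proof}

We close with two remarks on the scope of the results.

\begin{rem}
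The hold in \eqref{eq:feedback} is essential. Under an unsampled feedback $u(t)=F(t)y(t)$, the closed-loop matrix of the double integrator has trace zero. Its flow preserves area, so even this one system cannot be stabilised in that way.
\end{rem}

\begin{rem}
The theorems say what is possible, and the schedules are not offered as practical designs. The constant $L$ includes the effect of the early words on a system for which they are not yet adequate, and it may be very large. We claim no uniformity of $L$ over compact sets of systems. Our estimates degenerate when a pivot is small but not zero, and we do not know whether every compact set of controllable and observable time-invariant systems is stabilised by one periodic schedule.

We also claim no tolerance of persistent measurement noise for the schedules with unbounded gains. The periodic schedules of Theorem~\ref{thm:stab}(1) differ in this respect. When $\lambda<0$ they give exponentially stable periodic loops, in which bounded noise produces bounded responses.
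\end{rem}

\end{document}
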